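# INHIBITORY PAIR INTERACTIONS IMITATE ISOTROPIC AREA-INTERACTION PROCESSES IN ANY BOUNDED WINDOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a stationary point process on $\mathbb R^d$, $d\ge2$, which is invariant under rotations and reflections, has finite intensity, and has a density on every bounded window. We construct purely inhibitory, isotropic pair interactions of finite range whose stationary Gibbs states are all arbitrarily close to $X$, both in intensity and in total variation on a prescribed window. This covers isotropic area-interaction processes, clustered as well as ordered. The range cannot stay bounded as the window grows: for large $R$, an isotropic pair interaction of range $R$ misses a non-Poisson area-interaction process by at least $\exp(-CR^d)$ on a ball of radius $R+1$.

*Key words and phrases:* Area-interaction, clustering, distance geometry, Gibbs state, inhibition, inverse problem, Kac potential, pairwise interaction, total variation.

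## 1. Introduction

The most familiar Markov point processes (Ripley and Kelly (1977)) have densities of the pairwise form

$$p(\boldsymbol x)\propto b^{\#\boldsymbol x}\prod_{\{x,x'\}\subseteq\boldsymbol x}c(|x-x'|).\tag{1.1}$$

They are called *purely inhibitory* if $c\le1$. Attempts to obtain clustering by taking $c>1$ readily lead to non-integrability or instability (Kelly and Ripley (1976), Gates and Westcott (1986)). The impression that (1.1) offers too few clustered patterns led Baddeley and Van Lieshout (1995), extending Widom and Rowlinson (1970), to the *area-interaction process*

$$p(\boldsymbol x)\propto\beta^{\#\boldsymbol x}\gamma^{-|U_r(\boldsymbol x)|},\tag{1.2}$$

where $U_r(\boldsymbol x)$ is the union of the balls of radius $r$ about the points. This model has interactions of every order, and so do the lattice processes that approximate it in total variation in their Theorem 6.1.

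It does not follow, however, that higher-order terms produce any new patterns. Data usually consist of the part of a stationary process that falls in a window, and for a pairwise interaction process this marginal need not have the form (1.1).

In this paper we determine which marginals can be approached. In dimension $d\ge2$, every stationary isotropic process with finite intensity and local densities is a limit, in total variation on bounded windows, of stationary isotropic *purely inhibitory* pairwise interaction processes of finite range. The intensities converge as well. Thus no test based on a bounded window can have power against an isotropic area-interaction or Matérn cluster process if the null hypothesis contains all such pairwise models. A lower bound shows that for (1.2) with $\gamma\ne1$ the ranges must diverge.

The closest earlier work is in inverse statistical mechanics. Henderson (1974) and Koralov (2007) study the recovery of a pair potential from a pair correlation function, which leaves higher-order structure uncontrolled. Cohn and Kumar (2009) use narrow potential wells to characterise the finite configurations that are unique ground states of isotropic pair potentials, and Zhang *et al.* (2013) design crystalline ground states numerically. Ground states do not suffice here, since the local law of a frozen crystal is singular. Purely repulsive particles are also known to be able to form clumps (Mladek *et al.* (2006)). We know of no earlier result that prescribes the whole law in a window.

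Our construction works as follows. A small fraction of the points assemble into a rigid periodic scaffold, which carries one heavy clump per period. A second, very weak pair potential is amplified by the clumps into a field of our choice, and the other points move at random in that field. Finally a long-range repulsion cancels all attraction.

Several ingredients are borrowed. The narrow wells are those of Cohn and Kumar, taken in a sticky limit as in Baxter (1968). Rigidity comes from Boutin and Kemper (2004) and Gkioulekas *et al.* (2020). The clumps act like the heavy atoms of X-ray crystallography. The long-range term is a strong version of the Kac potential of Lebowitz and Penrose (1966).

Section 2 shows how to remove attraction. Section 3 constructs the field and Section 4 the scaffold. The approximation theorem is proved in Section 5 and the lower bound in Section 6.

## 2. Pairwise interaction processes

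### 2.1 *Preliminaries*

Throughout, $d\ge2$. A pattern is a locally finite subset of $\mathbb R^d$. It is *$t$-separated* if distinct points are at least $t$ apart; such patterns form a compact space in the vague topology. We write $|B|$ for volume, $B(x,t)$ for a closed ball, and $f*\boldsymbol x(u)=\sum_{x\in\boldsymbol x}f(u-x)$. Radial functions are identified with functions of distance. The constant $C$ may change from line to line.

A process is *isotropic* if its law is invariant under all orthogonal maps. It has *local densities* if its restriction to each bounded Borel set $B$ is absolutely continuous with respect to the unit rate Poisson law $\pi_B$. The intensity of a stationary process $X$ is $\lambda_X$, and

$$d_W(X,Y)=\sup_F|\mathbb P(X\cap W\in F)-\mathbb P(Y\cap W\in F)|.$$

A *pair interaction of range at most $R$* consists of $b>0$ and a measurable $c:[0,\infty)\to[0,\infty)$ equal to $1$ on $(R,\infty)$. For bounded $B$, the kernel $\Pi_B(\cdot\mid\boldsymbol y)$ keeps $\boldsymbol y\setminus B$ and draws $\boldsymbol x\subseteq B$ with $\pi_B$-density proportional to (1.1) times $\prod_{x\in\boldsymbol x,\,y\in\boldsymbol y\setminus B}c(|x-y|)$. A *$(b,c)$-process* is a process having these conditional distributions. When $c\le1$ a stationary one exists (Preston (1976)), and averaging over orthogonal maps makes it isotropic.

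We shall twice use the following consequence of Skorokhod's representation theorem.

(M) *If $Y_k\to Y$ weakly, and a kernel $\Pi(\cdot\mid\boldsymbol y)$ is continuous in total variation at almost every value of $Y$, then $\mathbb E\Pi(\cdot\mid Y_k)\to\mathbb E\Pi(\cdot\mid Y)$ in total variation.*

### 2.2 *Removing the attraction*

In this subsection $c$ is bounded, vanishes near $0$, and has range at most $R$. The letter $T$ denotes a cube $[0,k!)^d$ with $k\to\infty$, and $P_T$ is the law with density (1.1) on $T$.

DEFINITION 1. A stationary process $Y$ is *$\eta$-dominated by $(b,c)$* if the law of $Y\cap T$ is at most $e^{\eta|T|}P_T$ for all large $T$.

Such a process almost satisfies the Gibbs equations. The proof follows the usual argument for the variational principle.

LEMMA 2.1. *Let $Y$ be $\eta$-dominated by $(b,c)$. Let $T_0$ be a cube of integer side containing the $R$-neighbourhood of a ball $B$. For every event $F$ depending only on the pattern in $T_0$,*

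$$|\mathbb P(Y\in F)-\mathbb E\Pi_B(F\mid Y)|\le(2\eta|T_0|)^{1/2}.$$

PROOF. Tile $T$ by $k=|T|/|T_0|$ translates of $T_0$, and let $\xi_1,\dots,\xi_k$ be the corresponding translates of $\xi=1_F-\Pi_B(F\mid\cdot)$. Under $P_T$, given the pattern outside the translates of $B$, they are independent, centred and bounded by $1$. Hence $\mathbb E_{P_T}\exp(a\sum\xi_i)\le e^{ka^2/2}$ for real $a$. Domination and Jensen's inequality give $ak\,\mathbb E\xi(Y)\le\eta|T|+ka^2/2$. Take $a=\mathbb E\xi(Y)$. □

LEMMA 2.2. *For every $\eta>0$ there is a pair interaction $(b',c')$ of finite range with $c'\le1$ such that every stationary $(b',c')$-process is $\eta$-dominated by $(b,c)$.*

PROOF. Divide $T$ into cubes of integer side $l>2R$, and call the concentric cubes of side $l-2R$ *cores*. Adding a point multiplies (1.1) by at most a constant. So with $P_T$-probability at least $e^{-C|T|/l}$ all points lie in cores. Given this, the cores are independent and identically distributed, with at most $Cl^d$ points each. Let $j$ be the most probable count, and let $E$ be the event that every core has $j$ points and there are no others. Fix $l$ so large that

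$$P_T(E)\ge e^{-\eta|T|/3},$$

and put $\lambda=j/l^d$.

Choose a smooth, radial, compactly supported $\omega\ge0$ such that $h=\omega*\omega$ has $h(0)>\log\sup c$. Set

$$c'(t)=c(t)e^{-h(t/L)},\qquad b'=b\exp\Big(\lambda L^d\!\int_{\mathbb R^d} h-\tfrac12h(0)\Big).$$

For large $L$ we have $c'\le1$. Let $P'_T$ be the corresponding law on $T$, and define

$$V(\boldsymbol x)=\frac1{2L^d}\int_{\mathbb R^d}\Big[\sum_{x\in\boldsymbol x}\omega\Big(\frac{x-u}L\Big)-\lambda\int_T\omega\Big(\frac{y-u}L\Big)dy\Big]^2du .$$

Expanding the square shows that $P_T'$ has density $e^{-V}/\mathbb E_{P_T}e^{-V}$ with respect to $P_T$, up to a factor $e^{o(|T|)}$ due to points near $\partial T$. The hard core makes this error uniform.

Condition on $E$, and consider $u$ such that the support of $\omega((\cdot-u)/L)$ lies in $T$. The bracket involves $O(L^d)$ independent cores. The contribution of each varies by $O(1/L)$, because its count is fixed. So the variance of the bracket is $O(L^{d-2})$. Its mean is $O(1)$ by Poisson summation over $l\mathbb Z^d$. Therefore $\mathbb E_{P_T}(V\mid E)\le CL^{-2}|T|+o(|T|)$.

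For large $L$, Jensen's inequality now gives $\mathbb E_{P_T}e^{-V}\ge e^{-2\eta|T|/3}$ for all large $T$. Since $V\ge0$,

$$P'_T\le e^{2\eta|T|/3+o(|T|)}P_T .$$

Finally, as $c'\le1$, a boundary condition can only decrease the unnormalised density on $T$. It decreases the normalising integral by a factor of at most $e^{b'|T'|}$, where $T'$ is the part of $T$ within interaction range of $\partial T$. So the law on $T$ of any $(b',c')$-process is at most $e^{o(|T|)}P'_T$. □

## 3. Periodic patterns and fields

In Sections 3 and 4 we fix $\delta>0$, a number $z>1$, and a stationary isotropic $3\delta$-separated process $Z$. Let $\kappa$ be a smooth radial probability density supported in $B(0,\delta/3)$, and put

$$\rho=\delta/10,\qquad f=\log(1+z^2\kappa).$$

Fix an invertible matrix $A$ such that $A[0,1]^d$ has diameter at most $\rho/4$. For a large integer $n$ let

$$N=2n^2,\qquad\Lambda=NA\mathbb Z^d,\qquad\Omega=NA[0,1)^d,$$

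and let $\Lambda^*=\{k:k\cdot\Lambda\subseteq2\pi\mathbb Z\}$. Choosing $A$ outside a null set, we may assume that

$$k,k'\in\Lambda^*,\ |k|=|k'|\quad\Longrightarrow\quad k'=\pm k.\tag{3.1}$$

### 3.1 *The pattern*

For a $\Lambda$-periodic pattern $M$ and $k\in\Lambda^*$ write $\hat M(k)=|\Omega|^{-1}\sum_{x\in M\cap\Omega}e^{-ik\cdot x}$.

LEMMA 3.1. *There are $3\delta$-separated, $\Lambda$-periodic patterns $M=M_n$ with $M=-M$ such that, as $n\to\infty$,*

(a) *$M$, shifted by a uniform vector in $\Omega$, converges weakly to $Z$;*

(b) *$\max\{|\hat M(k)|:k\in\Lambda^*,\ 0<|k|\le n\}=O(n^{-1/2})$.*

PROOF. Divide the torus $\mathbb R^d/\Lambda$ into $(2n)^d$ translates of $nA[0,1)^d$. The map $x\mapsto-x$ pairs off these blocks and fixes none. Fill one block of each pair with an independent sample of $Z$, delete the points within $3\delta$ of its boundary, and reflect the result into the partner block.

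Let $F$ be a bounded continuous function of the pattern in a bounded set. Up to $O(1/n)$, the mean of $F(M-u)$ over $u\in\Omega$ is an average of $(2n)^d/2$ bounded independent variables with expectation $\mathbb EF(Z)$. Using a countable dense family of such $F$, we see that (a) holds in probability.

For $k\ne0$ we have $\mathbb E\hat M(k)=O(1/n)$ uniformly, because the deleted margins have relative volume $O(1/n)$. By Hoeffding's inequality, $\hat M(k)$ deviates from its mean by more than $n^{-1/2}$ with probability at most $2\exp(-n^{d-1}/C)$. Only $O(n^{3d})$ frequencies occur in (b), so suitable realisations exist. □

### 3.2 *The field*

For a smooth stationary random field $G$ put

$$\|G\|^2=\sum_{j=0}^d\mathbb E|\nabla^jG(0)|^2.$$

For a periodic function, replace the expectation by the mean over a period. Sobolev's inequality and the spectral representation give, for a ball $B$ and integrable $\psi$,

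$$\mathbb E\sup_B|G|^2\le C_B\|G\|^2,\qquad\|\psi*G\|\le\sup|\hat\psi|\,\|G\|.\tag{3.2}$$

Let $H=\lceil n^{-1/4}|\Omega|\rceil$, and let $m$ be the mean value of $f*M$. The next lemma says that masses $H$ placed on $\Lambda$ can generate the field $f*M-m$ through a weak radial potential.

LEMMA 3.2. *There is a smooth, radial, compactly supported $\psi$ with $\sup|\hat\psi|=O(n^{-1/4})$ such that $\varphi=\psi*f$ satisfies*

$$\|H\varphi*\Lambda-f*M+m\|=O(1/n),\qquad\sup|\varphi|=O(n^{-1/4}).$$

PROOF. The coefficients $\hat M(k)$ are real and even. By (3.1) and Lemma 3.1(b) there is a smooth, radial, compactly supported $\sigma$, with $\sup|\sigma|=O(n^{-1/4})$, such that

$$\sigma(k)=|\Omega|\hat M(k)/H\qquad(k\in\Lambda^*,\ 0<|k|\le n),$$

and $\sigma$ vanishes on the rest of $\Lambda^*$. If $\hat\psi=\sigma$, Poisson summation gives

$$(H\varphi*\Lambda-f*M+m)(u)=-\sum_{|k|>n}\hat f(k)\hat M(k)e^{ik\cdot u}.$$

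The derivatives of $f*M$ up to order $d+1$ are bounded uniformly in $n$. So by Parseval's identity the right side has norm $O(1/n)$.

Now cut $\psi$ off smoothly at a large radius. This changes $\hat\psi$ by an arbitrarily small amount, uniformly, and so preserves both estimates. Lastly $\sup|\varphi|\le\sup|\hat\psi|\int|\hat f|$. □

## 4. The scaffold

### 4.1 *Definition*

Put $q=16d(d+1)$. Take $n$ so large that $H\ge q$ and all nonzero vectors of $\Lambda$ are longer than $3\delta$. Let $\Gamma$ be the set of $i\in\mathbb Z^d$ having some coordinate divisible by $N$. With nearest neighbour adjacency, $\Gamma$ is an infinite connected graph.

DEFINITION 2. The *scaffold* $S$ is a $\Lambda$-periodic pattern consisting of a *group* of $n_i$ points within $\rho/8$ of $Ai$ for each $i\in\Gamma$. Here $n_i=H$ for $i\in N\mathbb Z^d$ and $n_i=q$ otherwise. The groups of the first kind form the *heavy part* $S_h$. They lie so close to their sites that

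$$\|\varphi*S_h-H\varphi*\Lambda\|\le1/n.\tag{4.1}$$

The density $\lambda_S$ of $S$ is $H/|\Omega|+O(1/N)$, which tends to zero as $n\to\infty$. A *copy* of $S$ is its image under an isometry. Two points are *close* if their distance is less than $\delta$, and a *clique* is a set of mutually close points.

We use Theorem 1.6 of Boutin and Kemper (2004, arXiv numbering): outside the zero set of a nonzero polynomial, a configuration of $d+2$ points in $\mathbb R^d$ is determined up to congruence by the multiset of its distances. We choose $S$ so that all its cliques of size $d+2$ have this property. We also require the coordinates of the points in one period to be algebraically independent over the field generated by $\delta$ and the entries of $A$. Almost every choice meets both conditions. In particular no distance in $S$ equals $\delta$, and cliques of size $d+1$ are affinely independent.

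Close pairs are the *edges* of a finite simple graph on $S/\Lambda$. Different edges have different lengths, and we write $D$ for the set of these lengths. Give the edges weights

$$v=\frac{q}{4d\,n_in_j}\ \text{ between adjacent groups }i,j,\qquad v=\frac{1-q\deg(i)/(4d\,n_i)}{n_i-1}\ \text{ within group }i,$$

and $v=0$ otherwise. Edges of positive weight are *bonds*. A bond has length at most $\rho$ and weight at most $2/q$. The weights at each point of $S$ sum to $1$. We regard $v$ as a function on $D$.

For small $w\ge0$, call a pattern *$w$-admissible* if the distance of every close pair is within $w$ of an element of $D$. The pair inherits the weight of that element. Let $s(y)$ be the total weight at a point $y$. A point is *free* if no other point is close to it, *saturated* if $s(y)=1$, and *defective* otherwise. For a finite pattern write $s(\boldsymbol y)=\sum_y s(y)$, and let $\Delta(\boldsymbol y)$ be the number of defective points.

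### 4.2 *Rigidity*

The first lemma adapts the trilateration argument of Gkioulekas *et al.* (2020) to periodic patterns.

LEMMA 4.1. (a) *If a clique of size $d+1$ lies in both $gS$ and $g'S$, for isometries $g,g'$, then $g^{-1}g'$ is a translation by a vector of $\Lambda$.*

(b) *A $0$-admissible clique with at least $d+2$ points lies in a unique copy of $S$.*

PROOF. (a) The map $g^{-1}g'$ sends a clique of $S$ of size $d+1\ge3$ into $S$. Lengths identify edges, and two edges identify their common end. So each point of the clique moves by a vector of $\Lambda$. These vectors differ by less than $2\delta$ and hence coincide. The clique is affinely independent, which proves (a).

(b) First take $d+2$ points, and let $\mathcal E$ be the set of edges whose lengths occur among them. Their Cayley–Menger determinant vanishes. Regarded as a polynomial with one variable for each edge of $\mathcal E$, it is nonzero, since setting all variables to $1$ describes a regular simplex of dimension $d+1$.

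Thus the squared lengths of the edges in $\mathcal E$ are algebraically dependent. By the choice of $S$, the same relation holds identically in the coordinates of $S/\Lambda$. So the gradients of these squared lengths satisfy a nontrivial linear relation.

At each vertex in the support of this relation the incident edge vectors are linearly dependent, so there are at least $d+1$ of them. As $\#\mathcal E\le\binom{d+2}2$, the set $\mathcal E$ must be a complete graph on $d+2$ vertices, with each edge used once. It lifts to a clique of $S$, because nonzero periods are longer than $3\delta$. By the Boutin–Kemper property the two cliques are congruent.

For a larger clique, fix $d+1$ of its points, adjoin each other point in turn, and apply (a). □

Suppose a finite pattern is ordered. Give a point *rank* $d$ if it forms a clique with $d+1$ earlier points. Otherwise give it rank $1$ if it is close to an earlier point, and rank $0$ if not.

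LEMMA 4.2. (a) *There is $a_0>0$, depending on $S$, such that every finite $0$-admissible pattern $\boldsymbol y$ has an ordering of total rank at least $d\,s(\boldsymbol y)+a_0\Delta(\boldsymbol y)$.*

(b) *In a $0$-admissible pattern without defective points, the points that are not free form either the empty set or one complete copy of $S$.*

PROOF. Call $y$ an *anchor* if $B(y,\rho)$ contains at least $d+2$ points of the pattern. By Lemma 4.1 these lie in a unique copy $S_y$, so $s(y)\le1$. Anchors at distance at most $2\rho$ have the same copy, since the points in their two balls form a clique. A point that is not an anchor has at most $d$ bonds, so $s(y)\le2d/q$.

(a) Join anchors at distance at most $2\rho$. A *body* is the set of points within $\rho$ of a connected class of anchors. Bodies are disjoint, each lies in a copy of $S$, and the bonds of an anchor stay in its body. We claim that every body $\boldsymbol z$ satisfies

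$$\alpha:=\sum_{y\in\boldsymbol z}(1-s(y))\ge d+1.\tag{4.2}$$

If $\#\boldsymbol z\le2d+2$, then $s(y)\le(4d+4)/q\le1/(d+2)$ on $\boldsymbol z$. Since $\#\boldsymbol z\ge d+2$, (4.2) follows.

Otherwise let $t_i$ be the fraction of group $i$ that belongs to $\boldsymbol z$. If all $t_i\le\frac12$, then $s(y)\le\frac12$ on $\boldsymbol z$ and (4.2) follows again. If not, there are adjacent $i,j$ with $t_i>\frac12\ge t_j$. The points of $\boldsymbol z$ in group $i$ are anchors, and their missing bonds to group $j$ have total weight

$$\frac q{4d}\,t_i(1-t_j)\ge\frac q{16d}=d+1.$$

This proves (4.2).

List the points of a body ball by ball, with each anchor after the first joined to an earlier one. The points in positions $2,\dots,d+1$ have rank at least $1$, and all later points have rank $d$. The total rank of the body is therefore at least

$$d\,\#\boldsymbol z-d^2=d\sum_{y\in\boldsymbol z}s(y)+d(\alpha-d)\ge d\sum_{y\in\boldsymbol z}s(y)+\frac{d\alpha}{d+1}.$$

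Each defective point of the body contributes to $\alpha$ at least a positive constant depending on $S$.

After the bodies, list the remaining non-free points along spanning trees of their closeness graph. A singleton component is close to a body, so at least half of these points have positive rank. Each of them has $d\,s(y)\le2d^2/q\le\frac18$. List the free points last. This proves (a).

(b) A saturated point $y$ is an anchor, and all its bonds in $S_y$ are present. Their other ends are not free, so they are saturated anchors with the same copy. The bond graph is connected, so the whole of $S_y$ is present.

Consider the union of the boundaries of the cells $\Omega+u$, $u\in\Lambda$. Each of its points is within $\rho/2$ of $S$. It is connected and unbounded, and its complement has bounded components, so any two isometric images of it meet. Hence two complete copies contain anchors within $\rho$ of each other, and they coincide. □

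### 4.3 *The limit of narrow wells*

For $0<\eta\le1$ and small $w>0$ define

$$b=\frac{e^m}z,\qquad c_\eta(t)=e^{\varphi(t)}\times\begin{cases}w^{-2(d+\eta)v(t_0)}&\text{if }|t-t_0|\le w,\ t_0\in D,\\0&\text{for other }t<\delta,\\1&\text{if }t\ge\delta.\end{cases}\tag{4.3}$$

The unnormalised density (1.1) vanishes unless $\boldsymbol x$ is $w$-admissible. In that case it equals $w^{-(d+\eta)s(\boldsymbol x)}$ up to a factor $e^{\pm C|T|}$, where $C$ does not depend on $w$ or $\eta$.

LEMMA 4.3. *Fix $n$. One can choose $w=w(\eta)\to0$ so that the following holds. If $Y_\eta$ is $\eta$-dominated by $(b,c_\eta)$, then every weak limit point of $Y_\eta$ as $\eta\to0$ consists almost surely of one complete copy of $S$ together with free points.*

PROOF. Let $B$ be a cube of integer side $l$. The *type* of a labelled $w$-admissible pattern in $B$ records which pairs are close and which element of $D$ each close pair uses. There are finitely many types. By compactness, once $w$ is small, every type that occurs also occurs for $w=0$ in the closure of $B$. The type determines $s$, $\Delta$ and all ranks.

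To bound the volume of a type, integrate over the points in the order given by Lemma 4.2(a). A point of rank $1$ lies in a shell of volume $O(w)$. A point $y$ of rank $d$ forms, with $d$ earlier points $y_i$, a simplex that is uniformly nondegenerate by Lemma 4.1(b). On the set of such $y$, the map $y\mapsto(|y-y_i|)_{i\le d}$ is at most two-to-one and has Jacobian bounded below. So $y$ lies in a set of volume $O(w^d)$. Consequently

$$\int_{w\text{-admissible}}w^{-ds-a_0\Delta}\,d\pi_B\le C_l$$

for all small $w$.

Tile $T$ with such cubes. Computing $s$ and $\Delta$ cube by cube changes them by at most $C|T|/l$. So the corresponding integral over $T$ is at most $e^{C_l|T|}w^{-C|T|/l}$.

Next, displace each point of $S$ well inside $T$ by at most $w/2$. These patterns show that the normalising integral of $P_T$ is at least $e^{-C|T|}w^{-\eta\lambda_S|T|+o(|T|)}$. Writing $\tau=\log(1/w)$, we obtain

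$$\log\mathbb E_{P_T}e^{\tau(a_0\Delta-\eta s)}\le\big(C_l+C\tau/l-\eta\tau\lambda_S\big)|T|+o(|T|).$$

Let $\bar s$ and $\bar\Delta$ be the means of $s$ and $\Delta$ per unit volume under $Y_\eta$. Domination and Jensen's inequality give

$$a_0\bar\Delta\le\eta(\bar s-\lambda_S)+C/l+(C_l+1)/\tau.$$

Choose $l$, and then $w\le\eta$, so that the last two terms sum to at most $\eta^2$. Then $\bar\Delta\le C\eta$ and $\bar s\ge\lambda_S-\eta$.

The processes share a hard core, and close distances stay away from $\delta$. So $\bar s$ and $\bar\Delta$ pass to weak limits. A limit is thus $0$-admissible, has no defective points, and has $\bar s\ge\lambda_S$. By Lemma 4.2(b), its $\bar s$ equals $\lambda_S$ times the probability that a copy of $S$ is present. That probability is therefore $1$. □

## 5. Approximation by inhibitory processes

### 5.1 *The approximation theorem*

THEOREM 5.1. *Let $X$ be a stationary isotropic point process on $\mathbb R^d$, $d\ge2$, with finite intensity and local densities. For every bounded window $W$ and $\varepsilon>0$ there is a pair interaction $(b',c')$ of finite range, with $0\le c'\le1$, such that every stationary $(b',c')$-process $Y$ satisfies*

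$$d_W(X,Y)<\varepsilon,\qquad|\lambda_X-\lambda_Y|<\varepsilon.$$

PROOF. We may take $W=B(0,\ell)$. The parameters are chosen in the order $\delta,z,n,\eta$.

*Step 1: smoothing the target.* Obtain $Z$ from $X$ by deleting every point that has another point within $3\delta$. Obtain $X'$ by giving the points of $Z$ independent displacements with density $\kappa$.

As $\delta\to0$ we have $\lambda_{X'}=\lambda_Z\to\lambda_X$, so the probability of a deletion in $B(0,\ell+1)$ tends to zero. Displacement convolves each $k$-point density of $X\cap B(0,\ell+1)$ with an approximate identity. Hence $d_W(X,X')\to0$.

We therefore fix $\delta$ and approximate $X'$. Put $W'=B(0,\ell+2\delta)$. From now on, constants written $C$ do not depend on $z$, $n$ or $\eta$.

*Step 2: letting $\eta\to0$.* Fix $z$ and $n$. Apply Lemma 2.2 to the interaction (4.3), with $w=w(\eta)$. Let $Y_\eta$ be any stationary process for the resulting inhibitory interaction. From any sequence $\eta\to0$ we can extract a subsequence along which $Y_\eta\to Y_0$ weakly. By Lemma 4.3, $Y_0$ consists of a copy $gS$ and free points.

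Let $E$ be the event that all points in $W'$ are free. Then

$$\mathbb P(Y_\eta\notin E)\to\mathbb P(Y_0\notin E)\le\lambda_S|W'|.$$

Let $\Pi_{W'}$ be the kernel of $(b,c_\eta)$, and let $\Pi^*(\cdot\mid\boldsymbol y)$ be the law it gives to the pattern in $W'$ conditionally on $E$. The conditioned and unconditioned laws differ by at most $\Pi_{W'}(E^c\mid\boldsymbol y)$.

The kernel $\Pi^*$ belongs to the pair function $e^{\varphi(t)}1\{t\ge\delta\}$, so it does not depend on $\eta$. It is continuous in total variation at patterns having no point on $\partial W'$.

The range of $c_\eta$ does not depend on $\eta$ either. Apply Lemma 2.1 both to events in $W'$ and to $E$, and then apply (M). If $Y^*$ has law $\mathbb E\Pi^*(\cdot\mid Y_0)$, we get

$$\limsup d_{W'}(Y_\eta,Y^*)\le\lambda_S|W'|.\tag{5.1}$$

*Step 3: identifying the field.* Now let $n\to\infty$ with $z$ fixed. All estimates are uniform over the possible limits $Y_0$. By Lemma 4.1(a), $gS_h$ and $gM$ are determined by $Y_0$ and are jointly stationary with it.

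The number of points of $Y_0\setminus gS_h$ in a unit ball is bounded independently of $n$. So (3.2) gives

$$\|\varphi*(Y_0\setminus gS_h)\|\le\sup|\hat\psi|\,\|f*(Y_0\setminus gS_h)\|=O(n^{-1/4}).$$

Since $\varphi$ and $f$ are radial, Lemma 3.2 and (4.1) give $\|\varphi*gS_h-f*gM+m\|=O(1/n)$. On $E$, the points of $Y_0$ in $W'$ contribute at most $C\sup|\varphi|$ to $\varphi*Y_0$. Also $\lambda_S\to0$. By (3.2) again,

$$\sup_{W'}\big|\varphi*(Y_0\setminus W')-f*gM+m\big|\to0\quad\text{in probability}.\tag{5.2}$$

The translates of $\kappa$ centred on $gM$ have disjoint supports, so

$$b\exp(f*gM-m)=z^{-1}+z\,\kappa*gM.\tag{5.3}$$

Let $\Pi^\circ$ be the law of a Poisson process on $W'$ with intensity (5.3), conditioned on its points being close neither to each other nor to $Y_0\setminus W'$. Under both $\Pi^*$ and $\Pi^\circ$ there are at most $C$ points. By (5.2) and $\sup|\varphi|\to0$, the total variation distance between $\Pi^*(\cdot\mid Y_0)$ and $\Pi^\circ$ tends to zero in probability.

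*Step 4: identifying the law.* Regard this Poisson process as a superposition of a background of intensity $1/z$ and one component for each point of $gM$. The conditioning event is preserved by deleting points. So under $\Pi^\circ$ the background is nonempty with probability at most $|W'|/z$.

Given an empty background, the components are independent, because their supports are more than $\delta$ apart. A support that meets $W$ has diameter less than $\delta$ and is more than $\delta$ from the complement of $W'$. With probability $z/(1+z)$ it therefore holds exactly one point, displaced from the centre according to $\kappa$. Thus, on $W$, the law $\Pi^\circ$ is within $C/z$ of the law of $gM$ with independent $\kappa$-displacements.

By stationarity, the law of $gM$ is a mixture of orthogonal images of the uniformly shifted $M$. After displacement, the uniformly shifted $M$ converges to $X'$ in total variation on $W$, by Lemma 3.1(a) and (M). Every orthogonal image is at the same distance from $X'$, since $X'$, $\kappa$ and $W$ are invariant. Together with (5.1) this gives

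$$\limsup d_W(Y_\eta,X')\le C/z+\varepsilon_n,\tag{5.4}$$

where $\varepsilon_n\to0$ for fixed $z$.

*Step 5: the intensity.* Let $k_0$ be the largest size of a $\delta$-separated subset of $W$. The count of $X'$ in $W$ is at most $k_0$. The count of $Y_\eta$ exceeds $k_0$ by at most the number of its non-free points in $W$, whose mean tends to $\lambda_S|W|$. Hence

$$\limsup|\lambda_{Y_\eta}-\lambda_{X'}|\le\lambda_S+k_0|W|^{-1}(C/z+\varepsilon_n).\tag{5.5}$$

Choose $z$, and then $n$, to make the right sides of (5.4) and (5.5) small. These bounds hold along every convergent subsequence and for every choice of the processes $Y_\eta$. So a single sufficiently small $\eta$ works for all of them. □

The hypotheses of isotropy and local densities cannot be dropped. A limit of stationary isotropic pairwise interaction processes, in total variation on all bounded windows, inherits both.

### 5.2 *Consequences for inference*

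Theorem 3.1 of Baddeley and Van Lieshout (1995) provides a stationary area-interaction process for all $\beta,\gamma,r>0$. Averaging over orthogonal maps makes it isotropic. Its conditional intensity is at most

$$\beta^*=\beta\max\{1,\gamma^{-|B(0,r)|}\},$$

so Theorem 5.1 applies. It also applies to the Matérn and Thomas cluster processes.

COROLLARY 5.1. *Let $X$ be as in Theorem 5.1, with $\lambda_X>0$. Let $\mathcal I$ be the class of stationary isotropic purely inhibitory pairwise interaction processes of finite range.*

(a) *There are $Y_k\in\mathcal I$ whose laws and reduced Palm laws converge to those of $X$ in total variation on every bounded window. In particular the empty space functions and the nearest neighbour distance distributions converge.*

(b) *A test of the hypothesis $\mathcal I$ based on a bounded window has power against $X$ no greater than its level.*

PROOF. Apply Theorem 5.1 with $W=B(0,k)$ and $\varepsilon=1/k$, taking isotropic Gibbs states. This gives (b) and the convergence of laws.

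The counts in the unit cube converge in law and their means converge, so they are uniformly integrable. The intensity times the reduced Palm probability of a local event is the expectation of a local function bounded by that count. These expectations therefore converge, uniformly over the events in a given window. □

## 6. Lower bound for the range

THEOREM 6.1. *Let $X$ be a stationary area-interaction process on $\mathbb R^d$, $d\ge2$, with $\gamma\ne1$. For every $t_0>0$ there is $a>0$ with the following property. If $R\ge2r$ and $Y$ is a $(b,c)$-process of range at most $R$, inhibitory or not, then*

$$d_W(X,Y)\ge a\,e^{-\beta^*|W|},\qquad W=B(0,R+t_0).$$

PROOF. Let $E$ be the event that $W$ contains exactly three points, all in $B=B(0,t_0)$. Such points do not interact with the exterior of $W$. The bound $\beta^*$ on the conditional intensity gives $\mathbb P(X\in E)\ge a_1e^{-\beta^*|W|}$, with $a_1>0$ independent of $R$.

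Given $E$, the three points of $X$ have density on $B^3$ proportional to $\gamma^{-u}$. Here $u=u(l_1,l_2,l_3)$ is the volume of the union of their balls, as a function of the sides of their triangle. If $\mathbb P(Y\in E)>0$, the corresponding density for $Y$ is proportional to $c(l_1)c(l_2)c(l_3)$. The two conditional laws are at distance at most $2d_W(X,Y)/\mathbb P(X\in E)$. It therefore suffices to show that the first is not a total variation limit of laws of the second kind.

Suppose it were. Take the box of side lengths $I=[t,(1+h)t]^3$, with $h$ and $t$ small. The image of Lebesgue measure on $B^3$ has a density on $I$ bounded above and below. So $\gamma^{-u}$ is an $L^1(I)$ limit of product functions. Passing to an almost everywhere convergent subsequence and using the continuity of $u$, we find that all mixed second differences of $u$ in $l_1,l_2$ vanish on $I$.

Compare the union of the three balls with the $r$-neighbourhood of the solid triangle. Take a point in their difference. Its nearest point in the triangle lies in the relative interior of a face of dimension at least one, at a distance between $r-O(t^2)$ and $r$. The difference therefore has volume $O(t^3)$. Steiner's formula gives

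$$u=C_0+C_1(l_1+l_2+l_3)+C_2\,\mathrm{Area}(l_1,l_2,l_3)+O(t^3),\qquad C_2>0.$$

By Heron's formula, $\partial_1\partial_2\mathrm{Area}(1,1,1)=2/(3\sqrt3)\ne0$. So for fixed small $h$, a mixed difference of $u$ across $I$ equals a nonzero multiple of $t^2$ plus $O(t^3)$. This is a contradiction for small $t$. □

## 7. Final remarks

Theorems 5.1 and 6.1 locate the advantage of area-interaction. In a bounded window it generates no law that inhibitory pair interactions cannot approach. It does so, however, with three parameters and range $2r$. When $\gamma\ne1$, any sequence of isotropic pair interactions approaching it on all windows must have ranges tending to infinity.

Our interactions are not proposed as practical models. They have many narrow wells, and the proof gives no explicit bound on their range. The heavy groups contain a vanishing fraction of the points but make the second moments diverge, so the $K$-functions of our approximants do not converge. We do not know whether Theorem 5.1 remains true if convergence of second moments is also required.
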